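# WEAK AND STRONG CONSISTENCY OF UNCONSTRAINED LEAST SQUARES SERIES REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trigonometric and polynomial least squares estimators of a regression function are studied. They have $N(n)+1$ terms, are computed from $n$ i.i.d. observations, and are neither constrained nor truncated. Only $EY^2<\infty$ is required of the response. Suppose that $P(X\in I)\ge c|I|^\alpha$ for all intervals $I$, where $\alpha\ge1$. The polynomial estimator is shown to converge almost surely in the $L^2$ norm of the design, for all such distributions, if and only if $N(n)\to\infty$ and $N(n)^{2\alpha}=O(n)$. The same conditions characterize convergence in probability. The trigonometric estimator converges in probability for all such distributions if and only if $N(n)\to\infty$ and $N(n)^\alpha=o(n)$. For monotone $N(n)$, an additional factor $\ln\ln n$ gives almost sure convergence. Sufficient conditions are also obtained for every design distribution with full support.

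*2020 Mathematics Subject Classification*: 62G08, 62G20, 41A17.

*Key words and phrases*: nonparametric regression, least squares, orthogonal series, strong consistency, degenerate design.

**1. Introduction.** Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed, with $EY^2<\infty$. Write $\mu$ for the distribution of $X$ and put $f(x)=E(Y\mid X=x)$. In the *trigonometric case*, $X\in[0,2\pi)$ and $V_N$ is spanned by the first $N+1$ of the functions $1,\cos x,\sin x,\cos 2x,\dots$ In the *polynomial case*, $X\in[-1,1]$ and $V_N$ is spanned by the Legendre polynomials of degree at most $N$. We consider an estimator

$$\widehat f_n\in\arg\min_{p\in V_{N(n)}}\sum_{i=1}^n(Y_i-p(X_i))^2$$

and its excess error

$$J(\widehat f_n)=\int(\widehat f_n-f)^2\,d\mu .$$

The estimator is *weakly consistent* if $J(\widehat f_n)\to0$ in probability, and *strongly consistent* if this holds almost surely. We always assume that $N(n)<n$ for large $n$. If the minimizer is not unique, any measurable choice is allowed.

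Lugosi and Zeger [8] obtained consistency for all distributions by constraining the coefficients. Truncation of the estimator serves the same purpose [7, Chapter 10]. For the unmodified estimator, Popiński [14, Theorems 2.1 and 2.2] proved the following.

THEOREM 1.1 (Popiński). *Let $X$ have a density $\varrho\ge c>0$ and let $N(n)\to\infty$. The trigonometric estimator, with $N(n)$ even, is weakly consistent if $N(n)^5\ln N(n)/n\to0$. The polynomial estimator is weakly consistent if $N(n)^9\ln N(n)/n\to0$.*

Weaker growth conditions come from concentration of the matrix of the normal equations. For bounded conditional variance and densities bounded above and below, Newey [12] requires $N^2/n\to0$ and $N^3/n\to0$, respectively. Belloni, Chernozhukov, Chetverikov and Kato [2, Theorem 4.1] and Chen and Christensen [3] reduce these to $N\ln N/n\to0$ and $N^2\ln N/n\to0$. The inequality of Cohen, Davenport and Leviatan [5, Theorem 1] has summable exceptional probabilities. For $\varrho\ge c$ it therefore leads to strong consistency when $N\ln n/n\to0$, respectively $N^2\ln n/n\to0$. These are the weakest sufficient conditions we have found in the literature.

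In the opposite direction, Xu and Zhang [15] determined, up to a logarithmic factor, the sample size needed for polynomial least squares to be well conditioned under Jacobi designs. Deterministic nodes were treated earlier in [1].

The aim of this paper is to find exact conditions, to obtain almost sure convergence, and to dispense with the assumption $\varrho\ge c$. For $\alpha\ge1$ let $\mathcal M_\alpha$ be the class of distributions of $(X,Y)$ such that $EY^2<\infty$ and, for some $c>0$,

$$\mu(I)\ge c|I|^\alpha\quad\text{for all intervals $I$ in the range of $X$.}$$

The class $\mathcal M_1$ contains all distributions of Theorem 1.1. For $\alpha>1$ the density may have zeros of order $\alpha-1$. No upper bound on $\mu$ is imposed, and $\mu$ need not have a density.

In Section 2 we give conditions for weak and strong consistency under an arbitrary design with full support. Section 3 contains the main result: *the polynomial estimator is strongly consistent on $\mathcal M_\alpha$ whenever $N(n)\to\infty$ and $N(n)^{2\alpha}/n$ is bounded.* There is no logarithm in this condition, and the ratio need not be small. In Section 4 we show that the condition is necessary even for weak consistency. We also show that $N(n)\to\infty$, $N(n)^\alpha/n\to0$ is the exact condition for weak consistency in the trigonometric case.

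**2. Excess error for arbitrary designs.** We treat both cases on the circle $\mathbb R/2\pi\mathbb Z$. In the trigonometric case put $\Theta=X$. In the polynomial case put $\Theta=\pm\arccos X$, with an independent fair sign, and identify $p(x)$ with $p(\cos\theta)$. Then $V_N$ is contained in the space $\mathcal T_N$ of real trigonometric polynomials of degree at most $N$, and $\bigcup_N V_N$ is dense in $L^2(\mu)$. Let $\nu$ be the distribution of $\Theta$, and write

$$\|p\|^2=Ep(\Theta)^2,\qquad |p|_n^2=\sum_{i=1}^np(\Theta_i)^2,$$

$$\omega_N=\inf\{\nu(I): I\text{ is an open arc of length }1/(50N)\}.$$

After enlarging the probability space we may write $\Theta_i=T(U_i)$. Here the $U_i$ are uniform on $(0,1)$, and $T$ is nondecreasing with $T(0)=0$, $T(1)=2\pi$. Sets and functions on the circle are carried over to $(0,1)$ by $T$. In this section $C$ denotes absolute constants.

Fix $N\ge1$ and divide the circle, starting at $0$, into $M=300N$ half-open *cells* $Q_j$ of length $h=2\pi/M$. Since $h>1/(50N)$, each cell has measure at least $\omega_N$, and so $M\omega_N\le1$. A cell is *empty* if it contains none of $\Theta_1,\dots,\Theta_n$. For $1\le d\le M/4$ let $W(j,d)$ consist of $4d$ consecutive cells beginning with $Q_j$. Call it *sparse* if at least $2d$ of these cells are empty.

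Let $G_n$ be the event that fewer than $M/2$ cells are empty. Clearly $G_n\subset G_{n+1}$. On $G_n$ let $d_j\ge0$ be the least integer for which $W(j,d_j+1)$ is not sparse, and define

$$w(\theta)=\max_j\frac{44^{d_j}}{1+|l-j|},\qquad\theta\in Q_l,$$

where $|l-j|$ is the cyclic distance. Then

$$1\le w(\theta')\le(1+|l-l'|)\,w(\theta)\qquad(\theta\in Q_l,\ \theta'\in Q_{l'}).\tag{1}$$

The first lemma is a deterministic inequality of Remez type.

LEMMA 2.1. *On $G_n$, for all $p\in\mathcal T_N$, all $\theta$ and all $i_0\le n$,*

$$|p(\theta)|\le Cw(\theta)\max_{i\le n,\ i\ne i_0}|p(\Theta_i)|.$$

Proof. Let $F$ be the Fejér kernel of degree $N$, normalized by $F(0)=1$. Put $g(t)=p(t)F(t-\theta)$, so that $g\in\mathcal T_{2N}$. Let $|g|$ attain its maximum at $t^*\in Q_j$, and put $m=d_j+1$.

After deletion of $\Theta_{i_0}$, at least $2m$ cells of $W(j,m)$ still contain sample points. Taking every second such cell, we get sample points $t_1<\dots<t_m$ with $t_k-t_i\ge(k-i)h$ for $k>i$ and $|t_i-t^*|\le4mh$. Lagrange interpolation at these points and Bernstein's inequality give

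$$\|g\|_\infty\le\sum_{i=1}^m\frac{(4m)^{m-1}|g(t_i)|}{(i-1)!\,(m-i)!}+\frac{(8Nmh)^m}{m!}\|g\|_\infty
\le 8^{m-1}e^m\max_i|g(t_i)|+(8eNh)^m\|g\|_\infty .$$

As $8eNh<1/2$, we obtain $|p(\theta)|\le\|g\|_\infty\le22^m\max_i|g(t_i)|$. If $\theta\in Q_l$ and $t_i\in Q_{l'}$, then

$$F(t_i-\theta)\le\frac C{1+|l-l'|}\le\frac{4Cm}{1+|l-j|}.$$

Since $m\le2^{d_j}$, the lemma follows. ■

Now let $Z$ be a square integrable function of $(X,Y)$, with sample values $Z_i$. Denote by $r(n,L)$ the vector of residuals of the least squares fit of $Z_1,\dots,Z_n$ from $V_L$, extended by zeros.

We need to know how a fit reacts to additional observations. Let $p$ and $\tilde p$ be the fits from $V_L$ based on index sets $\mathcal I$ and $\mathcal I\cup\mathcal J$, where $\mathcal J$ consists of $d$ new indices. Let $\tilde r_i$ be the residuals of $\tilde p$. Suppose that $q(\Theta_j)^2\le\kappa\sum_{\mathcal I}q(\Theta_i)^2$ for all $q\in V_L$ and $j\in\mathcal J$. For $q=\tilde p-p$, the two systems of normal equations give $\sum_{\mathcal I}q(\Theta_i)^2=\sum_{\mathcal J}\tilde r_jq(\Theta_j)$. By the Schwarz inequality,

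$$\sum_{i\in\mathcal I}(\tilde p-p)(\Theta_i)^2\le d\kappa\sum_{j\in\mathcal J}\tilde r_j^2.\tag{2}$$

Fix integers $N_0\le N_1\le\dots\le N_\tau\le N$. Put $\lambda_n=1$ if $\tau=0$ and $\lambda_n=\ln n$ otherwise. Define a random measure on $(0,1)$ by

$$R_n(A)=1_{G_n}\sum_{i=1}^n1_A(U_i)\max_{0\le t\le\tau}r_i(n+t,N_t)^2 .$$

It is invariant under permutations of the first $n$ observations. The next lemma shows that the residuals cannot concentrate near places where observations are missing.

LEMMA 2.2. *Let $n\ge M$, $d\ge1$ and $\gamma>0$. Let $S\subset A\subset(0,1)$ be Borel sets such that $n|S|\ge\gamma d$ and $A$ is covered by $3\cdot44^d$ cells. Let $F(S,d)$ be the event that $G_n$ holds, at most $d$ of $U_1,\dots,U_n$ lie in $S$, and $w\le176^d$ on $S$. Then*

$$E[1_{F(S,d)}R_n(A)]\le\lambda_n(C/\gamma)^d\,ER_{n+d}(A).$$

Proof. Draw $d$ further independent observations, conditioned on $U\in S$, and insert them after the $n$th observation. Let $\tilde R$ be the value of $R_{n+d}(A)$ for the new sequence. Let $q_t$ be the change in the fit from $V_{N_t}$ when the inserted observations are added to the first $n+t$ original ones. On $F(S,d)$, Lemma 2.1 and (2) give $\max_t|q_t|_n^2\le C^d\tilde R$, and we also have

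$$R_n(A)\le2\tilde R+2\sum_{i\le n}1_A(U_i)\max_tq_t(\Theta_i)^2 .$$

We claim that

$$R_n(A)\le C^d\lambda_n\tilde R\quad\text{on }F(S,d).\tag{3}$$

For $\tau=0$ this is immediate. For $\tau\ge1$ put $\ell_i=\max\{q(\Theta_i)^2:q\in\mathcal T_N,\ |q|_n\le1\}$. It suffices to show that the sum of the $\ell_i$ over the sample points in any one cell $Q$ is at most $Cd\ln n$.

This sum is the squared Hilbert–Schmidt norm of the map $\mathcal E$ that evaluates elements of $(\mathcal T_N,|\cdot|_n)$ at those points. The map $\mathcal E$ is a contraction. By (1) and Lemma 2.1, $\|q\|_\infty\le Cn176^d|q|_n$. On $Q$, the Taylor polynomial of $q$ of degree $s-1$ has error at most $(Nh)^s\|q\|_\infty$. This is at most $|q|_n/n$ for a suitable $s\le Cd\ln n$.

Let $\Pi$ be the orthogonal projection onto the vectors of values of algebraic polynomials in $\theta$ of degree less than $s$. Then $\|\Pi\mathcal E\|_{HS}^2\le s$. The map $(I-\Pi)\mathcal E$ has rank at most $n$ and norm at most $n^{-1/2}$. Hence $\|\mathcal E\|_{HS}^2\le s+1$, which proves (3).

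It remains to remove the conditioning. If $S$ contains $a\le 2d$ of $n+d$ randomly ordered points, the probability that the last $d$ points all lie in $S$ is at most $(2d/n)^d$. By the symmetry of $R_{n+d}$,

$$\begin{aligned}E[1_{F(S,d)}\tilde R]&\le|S|^{-d}E\big[R_{n+d}(A);\ U_{n+1},\dots,U_{n+d}\in S,\ \#\{i\le n+d:U_i\in S\}\le2d\big]\\&\le\Big(\frac{2d}{n|S|}\Big)^dER_{n+d}(A).\end{aligned}$$

Together with (3) this gives the assertion. ■

We can now compare the true and empirical norms of the fitted polynomials. The proof uses three known devices: a maximal gap sampling inequality (cf. [6]), the leave-one-out relation between prediction errors and residuals (cf. [11]), and the dyadic decomposition of Rademacher and Menshov.

LEMMA 2.3. *There is an absolute constant $\gamma$ with the following property. Let $m=\lfloor n\omega_N/(2\gamma)\rfloor\ge1$ and $\tau\le n$. Let $p_t$ be the fit of $Z_1,\dots,Z_{n+t}$ from $V_{N_t}$. Then $P(G_n^c)\le2^{-m}$, and on $G_n$,*

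$$\|p_t\|^2\le\frac{16\gamma}n|p_t|_n^2+\xi\qquad(0\le t\le\tau),$$

*where $\xi\ge0$ and $E[1_{G_n}\xi]\le C2^{-m}\lambda_n^3EZ^2$.*

Proof. We take $\gamma\ge4$. Then $n\ge M$, and $P(G_n^c)\le2^Me^{-n\omega_NM/2}\le2^{-m}$.

*Step 1: the remainder $\xi$.* Divide $(0,1)$ into $H=\lfloor1/\omega_N\rfloor+1$ equal intervals $\Gamma_j$. Then $n|\Gamma_j|\ge\gamma m$ and $1/(Hm)\le4\gamma/n$. The intervals $\Delta_j=[T((j-1)/H),T(j/H)]$ tile $[0,2\pi]$. Their interiors have measure at most $1/H<\omega_N$, so their lengths are less than $1/(50N)$.

For $p\in\mathcal T_N$ let $a_j$ and $b_j$ be the maximum and minimum of $|p|$ on $\Delta_j$. Then

$$\sum_j(a_j-b_j)^2\le\frac1{50N}\int p'^2\,d\theta\le\frac N{50}\int p^2\,d\theta\le\frac1{2500}\sum_ja_j^2 .$$

Consequently, $\|p\|^2\le H^{-1}\sum a_j^2\le4H^{-1}\sum b_j^2$. Let $B$ be the union of those $\Gamma_j$ that contain fewer than $m$ of $U_1,\dots,U_n$. For these intervals bound $b_j^2$ by the integral mean of $p^2$, and for the others by its sample mean. This gives the required inequality with

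$$\xi=4\max_t\int_Bp_t(T(u))^2\,du .$$

*Step 2: weighted residuals.* In this step and the next, $w$ and $F(S,d)$ refer to $n+1$ observations. Put $\bar R=\max_{n<n'\le3n}ER_{n'}((0,1))$.

Let $d_0\ge0$ be an integer and suppose that $w>44^{d_0}$ on $Q_l$. Let $j$ attain the maximum defining $w$ on $Q_l$, and put $d=d_j$. Then $d>d_0$ and $w\le44^d$ on $Q_l$. Moreover, $Q_l$ lies in the union $A(j,d)$ of the cells at distance at most $44^d$ from $Q_j$. By (1), $w\le44^d$ on $Q_j$, and hence $w\le4d\cdot44^d\le176^d$ on $W(j,d)$.

The window $W(j,d)\subset A(j,d)$ is sparse. Thus $F(S,d)$ holds for one of the at most $16^d$ unions $S$ of $2d$ of its cells, and each such union satisfies $n|S|\ge\gamma d$. For fixed $d$, a point belongs to at most $3\cdot44^d$ of the sets $A(j,d)$. Lemma 2.2 therefore gives

$$E\int_{\{w>44^{d_0}\}}w^4\,dR_{n+1}\le\sum_{d>d_0}44^{4d}\sum_{j,S}E[1_{F(S,d)}R_{n+1}(A(j,d))]\le\lambda_n\bar R\sum_{d>d_0}(C/\gamma)^d .$$

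Next let $B'\supset B$ be the union of the $\Gamma_j$ containing at most $m$ of the $n+1$ points. Each $\Gamma_j$ meets at most two cells, which are adjacent. So if $\Gamma_j\subset B'$ meets $\{w\le44^m\}$, then $F(\Gamma_j,m)$ holds. Lemma 2.2 with $S=A=\Gamma_j$ gives

$$E\int_{B'\cap\{w\le44^m\}}w^4\,dR_{n+1}\le\lambda_n\bar R\,(C/\gamma)^m .$$

The constants $C$ in these two bounds do not depend on $\gamma$, and we fix $\gamma\ge2C$. Taking $d_0=0$ and $d_0=m$, we obtain

$$E\int w^4\,dR_{n+1}\le2\lambda_n\bar R,\qquad E\int_{B'}w^4\,dR_{n+1}\le2^{1-m}\lambda_n\bar R.\tag{4}$$

*Step 3: prediction errors.* Insert an independent observation $(U,Z)$ in position $n+1$. Let $\tilde r_t$ be its residual when it is added to the data defining $p_t$. On $G_n$, Lemma 2.1 with $i_0=n+1$ and (2) with $d=1$ give

$$|Z-p_t(\Theta)|\le Cw(\Theta)^2|\tilde r_t| .$$

By symmetry in the first $n+1$ observations, (4) yields

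$$E[1_{G_n}\max_t(Z-p_t(\Theta))^2]\le C\lambda_n\bar R/n,\tag{5}$$

$$E[1_{G_n}1_B(U)\max_t(Z-p_t(\Theta))^2]\le C2^{-m}\lambda_n\bar R/n .$$

Also $P(\Gamma_j\subset B)\le2^me^{-\gamma m/2}\le2^{-m}$, so $E[1_B(U)Z^2]\le2^{-m}EZ^2$. It thus remains to prove that

$$\bar R\le C\lambda_n^2\,nEZ^2.\tag{6}$$

*Step 4: proof of* (6). For $\tau=0$, (6) holds because $|r(n',L)|^2\le\sum_{i\le n'}Z_i^2$. Adding an observation increases the residual sum of squares by at most its squared prediction error. Hence (5) with $\tau=0$ shows that, for every $k\ge n$ and $L\le N$,

$$E\big[1_{G_k}\big(|r(k+1,L)|^2-|r(k,L)|^2\big)\big]\le b:=CEZ^2 .$$

The vector $r(k,L)$ is the orthogonal projection of $(Z_i)$ onto the space of vectors that are supported in $\{1,\dots,k\}$ and orthogonal to the vectors of values of $V_L$. These spaces increase with $k$ and decrease with $L$.

Fix $n<n'\le3n$ and write $E'=E[1_{G_{n'}}\,\cdot\,]$, $r^t=r(n'+t,N_t)$ and $\Phi_t=E'|r^t|^2$. For $t<u$ put $r^*=r(n'+u,N_t)$. Pythagoras' theorem gives

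$$E'|r^*-r^t|^2=E'|r^*|^2-\Phi_t\le b(u-t),$$

$$E'|r^*-r^u|^2=E'|r^*|^2-\Phi_u\le b(u-t)+\Phi_t-\Phi_u .$$

Hence $E'|r^u-r^t|^2\le g(u)-g(t)$, where $g(t)=4bt-2\Phi_t$. In particular $g$ is nondecreasing, and $g(\tau)-g(0)\le CnEZ^2$.

Each interval $[0,t]$ is a union of dyadic intervals, at most one of each of the at most $1+\log_2\tau$ possible lengths. Apply the Schwarz inequality in each coordinate and sum over all dyadic intervals in $[0,\tau]$. This gives

$$E'\sum_i\max_t(r_i^t-r_i^0)^2\le(1+\log_2\tau)^2(g(\tau)-g(0)),$$

and (6) follows. ■

THEOREM 2.1. *Let $X$ have an arbitrary distribution, let $EY^2<\infty$ and let $N(n)\to\infty$. In both the trigonometric and the polynomial case:*

(a) *if $n\,\omega_{N(n)}\to\infty$, then $\widehat f_n$ is weakly consistent;*

(b) *if $N(n)$ is nondecreasing and $n\,\omega_{N(n)}/\ln\ln n\to\infty$, then $\widehat f_n$ is strongly consistent.*

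Proof. Since $300N\omega_N\le1$, we have $N(n)/n\to0$. Fix $g\in\bigcup_N V_N$ and put $Z=Y-g(X)$. For large $n$, the function $\widehat f_n-g$ is a fit of $Z_1,\dots,Z_n$. We first show that

$$\limsup_{n\to\infty} n^{-1}|\widehat f_n-g|_n^2\le\|f-g\|^2\quad\text{almost surely.}\tag{7}$$

Let $\eta=Y-f(X)$. For $b>0$ let $\eta'$ be $\eta1_{\{|\eta|\le b\}}$ centred conditionally on $X$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors of values of $V_{N(n)}$, and let $\zeta$ be an independent standard normal vector. Hoeffding's lemma, applied conditionally on the design and on $\zeta$, gives

$$E\exp\frac{|\Pi(\eta'_i)|^2}{4b^2}=E\exp\frac{\langle\Pi\zeta,(\eta'_i)\rangle}{\sqrt2\,b}\le E\exp\frac{|\Pi\zeta|^2}4\le2^{(N(n)+1)/2}.$$

By the Borel–Cantelli lemma, $|\Pi(\eta_i')|^2/n\to0$ almost surely. Since $\Pi$ is a contraction, the strong law of large numbers bounds the left side of (7) by $E(Z-\eta')^2$. This tends to $\|f-g\|^2$ as $b\to\infty$, proving (7).

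For (a), apply Lemma 2.3 with $\tau=0$ and $N_0=N=N(n)$. Then $m\to\infty$, so $P(G_n)\to1$ and $1_{G_n}\xi\to0$ in probability.

For (b), apply it with $n=\tau=2^k$, $N=N(2^{k+1})$ and $N_t=N(2^k+t)$. Now $m=m_k$ satisfies $m_k/\ln k\to\infty$, so $\sum_k k^32^{-m_k}<\infty$. Almost surely, the corresponding events $G_{2^k}$ hold for large $k$ and the remainders $\xi$ tend to zero.

By (7), we get $\|\widehat f_n-g\|^2\le32\gamma\|f-g\|^2+o(1)$, in probability in case (a) and almost surely in case (b). As $\|f-g\|$ can be made arbitrarily small, the theorem follows. ■

**3. Strong consistency of the polynomial estimator.** In this section we consider the polynomial case and a distribution in $\mathcal M_\alpha$. We assume that $N(n)^{2\alpha}=O(n)$, and choose $C_0\geq1$ so that

$$N(n)\le L_k:=\lceil C_02^{k/(2\alpha)}\rceil\quad\text{for }n\le2^k,\ k\ge0 .$$

The constants $c,C>0$ may now depend on $\mu$, $\alpha$ and $C_0$.

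If $\Delta$ is an arc of length $\ell\le1$ containing $\theta$, then $\cos\Delta$ is an interval of length at least $c\ell(\ell+|\sin\theta|)$. Hence

$$\nu(\Delta)\ge c\,\big(\ell(\ell+|\sin\theta|)\big)^\alpha.\tag{8}$$

Let $\phi_0,\phi_1,\dots$ be the orthonormal polynomials of $\mu$, and put

$$K_L(\theta)=\sum_{l\le L}\phi_l(\theta)^2=\max\{p(\theta)^2:p\in V_L,\ \|p\|=1\},\qquad v_L(\theta)=1+L|\sin\theta| .$$

Inequalities like those in the next lemma are familiar for doubling weights [9]. Our measure need not be doubling, so we give a proof.

LEMMA 3.1. *For $L\ge1$ and $p\in V_L$,*

$$L\int_0^{2\pi}(p^2+L^{-2}p'^2)v_L\,d\theta\le CL^{2\alpha}\|p\|^2,$$

*where $p'=dp/d\theta$. Moreover, $K_L\le CL^{2\alpha}$ and $EK_L(\Theta)^3\le CL^{4\alpha}$.*

Proof. Let $\varphi$ be a Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. Then $p$ is its own convolution with $L\varphi(L\,\cdot)$. The Schwarz inequality and the bound $v_L(\theta)\le v_L(t)(1+L|t-\theta|)$ give

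$$(p^2+L^{-2}p'^2)(\theta)\,v_L(\theta)\le CL\int_{\mathbb R}\frac{p(t)^2v_L(t)}{(1+L|t-\theta|)^2}\,dt .$$

With $I=\int_0^{2\pi}p^2v_L$, it follows that $\int(p^2+L^{-2}p'^2)v_L\le CI$ and $p^2v_L\le CLI$.

Divide the circle into equal arcs $\Delta$ of length $\ell\in[\delta/(2L),\delta/L]$, where $\delta\le1$. On each arc, $v_L$ varies by a factor of at most $2$, and

$$\int_\Delta p^2\le2\ell\inf_\Delta p^2+2\ell^2\int_\Delta p'^2 .$$

By (8), $\nu(\Delta)\ge c_\delta L^{-2\alpha}\sup_\Delta v_L$. Summing over the arcs gives $I\le C_\delta L^{2\alpha-1}\|p\|^2+C\delta^2I$. For a small fixed $\delta$ this proves the first assertion, and also the bound $K_L\le CL^{2\alpha}/v_L$.

For $0<t\le C$, the set $\{K_L>tL^{2\alpha}\}$ is therefore contained in two arcs of length at most $C/(tL)$. Cover it by at most $Ct^{-3/2}$ arcs of length $c\sqrt t/L$, with $c$ small. Suppose one of these arcs contains a point of the set, and let $p$ be extremal for $K_L$ at that point. Since $\|p'\|_\infty\le CL^{1+\alpha}$, we have $p^2\ge tL^{2\alpha}/4$ on the arc. As $\|p\|=1$, the arc has measure at most $4/(tL^{2\alpha})$. Thus

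$$\nu(K_L>tL^{2\alpha})\le Ct^{-5/2}L^{-2\alpha}.$$

Integration against $3L^{6\alpha}t^2\,dt$ over $(0,C]$ completes the proof. ■

LEMMA 3.2. *Let $k\ge2$ and $s=2^{k-2}$. There is a function $\Lambda_k\in(0,\infty]$ of $\Theta_1,\dots,\Theta_s$ such that, whenever $\Lambda_k<\infty$,*

$$2^k\|p\|^2\le\Lambda_k|p|_s^2\quad\text{for all }p\in V_{L_k}.$$

*It satisfies $\sum_kP(\Lambda_k=\infty)<\infty$ and $\sup_kE[\Lambda_k^3;\Lambda_k<\infty]<\infty$.*

Proof. Write $L=L_k$, so that $cs\le L^{2\alpha}\le Cs$. Let

$$D(\theta)=\sup_I\big(s\nu(I)-2\#\{i\le s:\Theta_i\in I\}\big),$$

where $I$ runs over the open arcs, possibly empty, with left endpoint $\theta$. By the quantile transformation, $D(\theta)$ is stochastically dominated by $\sup_{0\le x\le1}(sx-2\#\{i\le s:U_i<x\})$. If this supremum exceeds $y\ge0$, then $\#\{i\le s:U_i<l/s\}<(l+1)/2$ for some integer $l$ with $y-1<l\le s$. For a given $l$ this has probability at most $2^{(l+1)/2}e^{-l/2}$. Hence $P(D(\theta)>y)\le Ce^{-cy}$, uniformly in $\theta$.

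For almost every $t$, the set $\{p^2>t\}$ is either the whole circle or a finite union of open arcs whose left endpoints are distinct solutions of $p^2=t$. Integrating in $t$ and changing variables, we get

$$s\|p\|^2-2|p|_s^2\le\int_0^\infty\sum_{\theta:\,p(\theta)^2=t}D(\theta)\,dt=\int2|pp'|D\,d\theta\le L\int(p^2+L^{-2}p'^2)D\,d\theta .$$

By Lemma 3.1, for a small fixed $\delta>0$ the set $\{D\le\delta v_L\}$ contributes at most $s\|p\|^2/2$ to the last expression. On its complement we use $p^2+L^{-2}p'^2\le2\|p\|_\infty^2$. Therefore

$$s\|p\|^2\le4|p|_s^2+4\Xi\|p\|_\infty^2,\qquad\Xi=L\int D1_{\{D>\delta v_L\}}\,d\theta.\tag{9}$$

Minkowski's inequality gives $(E\Xi^6)^{1/6}\le CL\int e^{-cv_L}\,d\theta\le C$.

Now apply Lemma 2.1 with $N=L$ and $n=s$. On $G_s$ it gives $\|p\|_\infty\le C44^{d^*}|p|_s$, where $d^*=\max_jd_j$. Let $i_j-1$ be the number of cells separating $Q_j$ from $\{0,\pi\}$. Each value of $i_j$ occurs at most four times, and $s\nu(Q_j)\ge ci_j$ by (8).

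A union $S$ of $2d$ cells of $W(j,d)$ thus satisfies both $s\nu(S)\ge cd^2$ and $s\nu(S)\ge c(i_j-4d)$. With a smaller $c$ we get $s\nu(S)\ge c(d^2+i_j)$. Consequently,

$$\sum_jP(W(j,d)\text{ is sparse})\le16^d\sum_je^{-c(d^2+i_j)}\le C16^de^{-cd^2}.$$

For $d\ge1$ this bounds $P(G_s,\ d^*=d)$, so $E[1_{G_s}44^{12d^*}]\le C$. For $d=75L$ it bounds $P(G_s^c)$, which is therefore summable in $k$. By (9) and the Schwarz inequality, we may take $\Lambda_k=C(1+\Xi\,44^{2d^*})$ on $G_s$ and $\Lambda_k=\infty$ elsewhere. ■

We also need a form of the Christ–Kiselev maximal inequality [4]. We include its proof by bisection, which follows Móricz [10].

LEMMA 3.3. *Let $\mathcal S$ map a Hilbert space to nonnegative measurable functions on a measure space, with $\mathcal S(g+g')\le\mathcal Sg+\mathcal Sg'$ and $\|\mathcal Sg\|_{L^3}\le\beta\|g\|$. If $g_1,\dots,g_m$ are orthogonal, then*

$$\Big\|\max_{l\le m}\mathcal S(g_1+\dots+g_l)\Big\|_{L^3}\le10\beta\|g_1+\dots+g_m\| .$$

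Proof. We use induction on $m$, and normalize so that $\sum\|g_i\|^2=1$. Choose $l$ such that $\sum_{i<l}\|g_i\|^2$ and $\sum_{i>l}\|g_i\|^2$ are both at most $1/2$. Let $M'$ and $M''$ be the maximal functions for these two shorter sequences. The full maximum is at most $\mathcal S(g_1+\dots+g_l)+\max(M',M'')$. Its norm is thus at most $\beta+10\beta(2\cdot2^{-3/2})^{1/3}<10\beta$. ■

THEOREM 3.1. *If the distribution of $(X,Y)$ belongs to $\mathcal M_\alpha$ and*

$$\lim_{n\to\infty}N(n)=\infty,\qquad\sup_n\frac{N(n)^{2\alpha}}n<\infty,$$

*then the polynomial estimator is strongly consistent. The sequence $N(n)$ need not be monotone.*

Proof. Let $\mathcal H$ be the Hilbert space of square integrable functions of $(X,Y)$, and let $P_N$ be its orthogonal projection onto $V_N$. Put $\phi^k=(\phi_0,\dots,\phi_{L_k})$ and $Y^{(k)}=Y1_{\{Y^2\le2^k\}}$. For $Z\in\mathcal H$ and $\varepsilon\in\{0,1\}$ define

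$$\sigma_k^\varepsilon(Z)=2^{-k}\max_{n\le2^k}\Big|\sum_{\substack{i\le n\\ i\equiv\varepsilon\ (\mathrm{mod}\ 2)}}\big(Z_i\phi^k(\Theta_i)-EZ\phi^k(\Theta)\big)\Big|,$$

$$S_k^\varepsilon(Z)=\max_{N\le L_k}\sigma_k^\varepsilon(P_NZ),\qquad\chi_k^\varepsilon=\sigma_k^\varepsilon(Y^{(k)})+S_k^\varepsilon(Y^{(k)}).$$

We first prove that

$$\sum_kE(\chi_k^\varepsilon)^3<\infty.\tag{10}$$

For independent centred random vectors $z_i$ in a Hilbert space, Rosenthal's inequality (see [13]) states that

$$E\max_n\Big|\sum_{i\le n}z_i\Big|^3\le C\Big(\sum_iE|z_i|^2\Big)^{3/2}+C\sum_iE|z_i|^3,$$

with an absolute constant. Lemma 3.1 and Hölder's inequality give

$$E[K_{L_k}Z^2]\le C2^{2k/3}(E|Z|^3)^{2/3},\qquad E[K_{L_k}^{3/2}|Z|^3]\le C2^{3k/2}E|Z|^3 .$$

Hence

$$E\sigma_k^\varepsilon(Z)^3\le C2^{-k/2}E|Z|^3.\tag{11}$$

Since $\sum_k2^{-k/2}E|Y^{(k)}|^3\le CEY^2$, this settles the first term of $\chi_k^\varepsilon$.

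For the second term, let $p\in V_{L_j}$ with $j\le k$. Then $E|p|^3\le\|p\|_\infty\|p\|^2\le C2^{j/2}\|p\|^3$, so (11) gives

$$\|\sigma_k^\varepsilon(p)\|_{L^3}\le C2^{(j-k)/6}\|p\| .$$

Split the orthogonal expansion of $P_NZ$ into blocks with indices in $(L_{j-1},L_j]$, where $L_{-1}=-1$ and $P_{-1}=0$. Lemma 3.3, applied within each block, yields

$$\|S_k^\varepsilon(Z)\|_{L^3}\le C\sum_{j\le k}2^{(j-k)/6}\|(P_{L_j}-P_{L_{j-1}})Z\| .$$

By Young's and Bessel's inequalities, the right side has $\ell^2$ norm in $k$ at most $C\|Z\|$. The same is then true of its $\ell^3$ norm. Thus $Z\mapsto(S_k^\varepsilon(Z))_k$ satisfies the assumptions of Lemma 3.3, on the product of the probability space and the counting measure in $k$.

The variables $Y^{(0)},Y^{(1)}-Y^{(0)},\dots$ have disjoint supports and so are orthogonal in $\mathcal H$. A second application of the lemma, with monotone convergence, gives

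$$\sum_kE\sup_lS_k^\varepsilon(Y^{(l)})^3\le C\|Y\|^3 .$$

This proves (10).

Let $\Lambda_k^\varepsilon$ be the variable of Lemma 3.2, computed from the observations with $i\le2^{k-1}$ and $i\equiv\varepsilon\pmod2$. It is independent of $\chi_k^{1-\varepsilon}$. By Lemma 3.2 and (10), almost surely both $\Lambda_k^0$ and $\Lambda_k^1$ are finite for large $k$, and

$$\Lambda_k^1\chi_k^0+\Lambda_k^0\chi_k^1\to0.\tag{12}$$

Moreover, $\sum_k2^kP(Y^2>2^k)<\infty$. So almost surely, for large $k$, we have $Y_i=Y_i^{(k)}$ for all $i\le2^k$.

Take such a $k$, let $2^{k-1}<n\le2^k$, and put

$$N=N(n),\qquad q=\widehat f_n-P_NY^{(k)},\qquad Z=Y^{(k)}-P_NY^{(k)}.$$

Since $Z$ is orthogonal to $V_N$, the normal equations give

$$|q|_n^2=\sum_{i\le n}Z_iq(\Theta_i)\le2^k\|q\|(\chi_k^0+\chi_k^1).$$

On the other hand, $2^k\|q\|^2\le\min(\Lambda_k^0,\Lambda_k^1)|q|_n^2$. Hence $\|q\|\le\Lambda_k^1\chi_k^0+\Lambda_k^0\chi_k^1$, which tends to zero by (12). Finally, $P_NY=P_Nf$, so

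$$J(\widehat f_n)^{1/2}\le\|q\|+\|Y^{(k)}-Y\|+\|P_Nf-f\|\to0.\qquad■$$

**4. Necessary and sufficient conditions.** All the examples below have a design density. For $N<n$ the estimator is then almost surely unique (see [14, Section 2]). The following lemma is a consequence of the Gauss–Markov argument.

LEMMA 4.1. *Let $X$ have a density and let $Y=\sigma(X)\zeta$, where $\sigma>0$, $E\sigma(X)^2<\infty$, and $\zeta$ is standard normal and independent of $X$. For almost every design and every nonzero $q\in V_{N(n)}$,*

$$P\Big(J(\widehat f_n)\ge\frac{\|q\|^2}{4\sum_{i\le n}q(X_i)^2/\sigma(X_i)^2}\ \Big|\ X_1,\dots,X_n\Big)\ge\frac12 .$$

Proof. Here $f=0$. Given the design, write $\langle\widehat f_n,q\rangle/\|q\|=\sum a_iY_i$, so that $J(\widehat f_n)\ge(\sum a_iY_i)^2$. Least squares reproduces $q$, and so $\sum a_iq(X_i)=\|q\|$. By the Schwarz inequality, the centred normal variable $\sum a_iY_i$ has variance at least $\|q\|^2/\sum(q(X_i)/\sigma(X_i))^2$. It remains to note that $P(|\zeta|\ge1/2)>1/2$. ■

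Fix an integer $s>\alpha+1$. For $N\ge2s$ put $l=\lfloor N/(2s)\rfloor$ and

$$\psi(\theta)=\Big(\frac{\sin(l\theta/2)}{l\sin(\theta/2)}\Big)^{2s}.$$

This is an even trigonometric polynomial of degree at most $N/2$, and

$$\psi(0)=1,\qquad0\le\psi(\theta)\le\min\{1,\,C(1+N|\theta|)^{-2s}\}\quad(|\theta|\le\pi).\tag{13}$$

We begin with the trigonometric case.

THEOREM 4.1. *The trigonometric estimator is weakly consistent for all distributions in $\mathcal M_\alpha$ if and only if*

$$\lim_{n\to\infty}N(n)=\infty,\qquad\lim_{n\to\infty}\frac{N(n)^\alpha}n=0 .$$

*These conditions remain necessary if only designs with a density are admitted. If, in addition, $N(n)$ is nondecreasing and $N(n)^\alpha\ln\ln n/n\to0$, then the estimator is strongly consistent on $\mathcal M_\alpha$.*

Proof. Since $\omega_N\ge cN^{-\alpha}$, both sufficiency statements follow from Theorem 2.1. A uniform design with $f\notin\bigcup_N V_N$ shows that $N(n)\to\infty$ is necessary.

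Suppose that $N(n)^\alpha\ge\delta n$ infinitely often, for some $\delta>0$. Choose $b\ge1$ with $2\sum_{j\ge1}C(1+jb)^{-2s}\le1/2$, where $C$ is the constant in (13). Choose a subsequence $n_k$ such that $N_k=N(n_k)$ satisfies $N_k^\alpha\ge\delta n_k$ and $N_k\ge12bs4^k$.

*The design.* Divide $I_k=[2^{-k},2^{1-k})$, $k\ge1$, into $H_k=\lfloor N_k|I_k|/(12b)\rfloor$ equal pieces. Their length $h_k$ lies between $12b/N_k$ and $24b/N_k$. For a small $\epsilon>0$, put on $I_k$ the density $\epsilon h_k^{\alpha-1}$. In each piece add the mass $\epsilon h_k$, spread uniformly over an interval of length $N_k^{-s}$, which we call a *spike*. The total mass so far is at most $2\epsilon$. Spread the remaining mass uniformly over $[1,2\pi)$.

An interval $I\subset I_k$ with $|I|\le4h_k$ has mass at least $\epsilon4^{1-\alpha}|I|^\alpha$. A longer one contains at least $|I|/(2h_k)$ pieces, and so has mass at least $\epsilon|I|/2$. Every interval in $[0,2\pi)$ has at least an eighth of its length in a single $I_k$ or in $[1,2\pi)$. With $Y=\zeta$ we therefore obtain a distribution in $\mathcal M_\alpha$.

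*The test polynomial.* Let $n=n_k$ and $N=N_k$. The expected number of sample points in $I_k$ outside the spikes is at most $n\epsilon h_k^\alpha H_k$. This is at most $H_k$ if $\epsilon\le\delta(24b)^{-\alpha}$. So with probability at least $1/2$ there are at most $2H_k$ such points.

Take $4H_k$ points $t_j$, with spacing $b/N$, in the middle third of $I_k$. On the event just described, a dimension count gives

$$q=\sum_ja_j\psi(\cdot-t_j)\in V_N,\qquad\max_j|a_j|=1,$$

which vanishes at those sample points and at the centres of the $H_k$ spikes. By (13), $\|q\|_\infty\le C$ and $|q(t_j)|\ge1/2$ for some $j$. Bernstein's inequality then gives $\|q\|^2\ge cN^{-\alpha}$, and also $|q|\le CN^{1-s}$ on the spikes of $I_k$. The last bound holds outside $I_k$ as well, by (13), because $|I_k|\ge N^{-1/2}$. Hence

$$|q|_n^2/\|q\|^2\le CnN^{\alpha+2-2s}\le CN^{2\alpha+2-2s}\to0 .$$

By Lemma 4.1, $J(\widehat f_{n_k})\ge1$ with probability at least $1/4$ for all large $k$. ■

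In the polynomial case the characterization covers both modes of convergence.

THEOREM 4.2. *For the polynomial estimator the following are equivalent:*

(i) $N(n)\to\infty$ *and* $N(n)^{2\alpha}=O(n)$;

(ii) *the estimator is strongly consistent for all distributions in $\mathcal M_\alpha$;*

(iii) *it is weakly consistent for all distributions in $\mathcal M_\alpha$;*

(iv) *it is weakly consistent whenever $EY^2<\infty$ and the density of $X$ is proportional to $(1-x)^{\alpha-1}$.*

Proof. Theorem 3.1 shows that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (iv). Assume (iv). As before, $N(n)\to\infty$.

Suppose that $N(n)^{2\alpha}/n$ is unbounded. Choose $n_k$ so that $N_k=N(n_k)$ and $\theta_k=n_k^{-1/(2\alpha)}$ satisfy $N_k\theta_k\ge4^k$. Here we use the angle $\theta=\arccos x\in[0,\pi]$. Its density is at most $C\theta^{2\alpha-1}$, and at least $c\theta^{2\alpha-1}$ on $[0,\pi/2]$. Let $Y=\sigma(X)\zeta$, where

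$$\sigma^2=\sum_k2^{-k}n_k(1+\theta/\theta_k)^{-2\alpha-1}.$$

Then $EY^2\le C\sum_k2^{-k}<\infty$.

Let $n=n_k$, $N=N_k$ and $q=\psi$. Since $\psi$ is even, $q\in V_N$. By Bernstein's inequality, $\psi\ge1/2$ on $[0,1/N]$, so $\|q\|^2\ge cN^{-2\alpha}$. The event $F_k$ that no sample angle lies in $[0,\theta_k]$ has probability at least $(1-C/n)^n\ge c$ for large $k$. By (13),

$$\begin{aligned}E\Big[\frac{1_{F_k}}{\|q\|^2}\sum_{i\le n}\frac{q(X_i)^2}{\sigma(X_i)^2}\Big]&\le C2^kN^{2\alpha}\int_{\theta_k}^\infty(N\theta)^{-4s}\Big(\frac\theta{\theta_k}\Big)^{2\alpha+1}\theta^{2\alpha-1}\,d\theta\\&\le C2^k(N\theta_k)^{2\alpha-4s}\to0 .\end{aligned}$$

Markov's inequality and Lemma 4.1 now give $\liminf_kP(J(\widehat f_{n_k})\ge1)>0$, which contradicts (iv). ■

**5. Conclusions.** Under the assumptions of Theorem 1.1, the polynomial condition $N^9\ln N/n\to0$ can be replaced by $N=O(\sqrt n)$, and the convergence is then almost sure. No faster growth is possible, even for weak consistency under the uniform design. The trigonometric condition $N^5\ln N/n\to0$ can be replaced by $N=o(n)$, which is also necessary. For designs with $\mu(I)\ge c|I|^\alpha$ the exact conditions are obtained by replacing $N$ with $N^\alpha$.

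For strong consistency of the trigonometric estimator, our sufficient condition differs from the necessary one by a factor $\ln\ln n$ and by the monotonicity of $N(n)$. We have not determined whether either is needed. The proofs use the ordering of the design points, and multivariate predictors are not covered.
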